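# Exact Thresholds for Significant Leximax Tradeoffs and Robust Cohort Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leximax solution comes with a simple justification: helping any group would harm a group that has less. The harm may be arbitrarily small, however, so the justification can vanish under the slightest measurement error. Henzinger, Peale, Reingold and Shen considered requiring every gain above $\epsilon$ to cost a worse-off group more than $\delta$. They characterized and computed such solutions for $\delta=0$, and showed that they can fail to exist for $\delta>0$. We extend their characterization to all $\delta$ and determine exactly when existence is guaranteed. For $m$ groups and $\epsilon+\delta=1/K$ with $K$ an integer, the condition is $\epsilon/\delta\ge\binom{K+m-2}{m-1}$. For randomized cohort selection with linear utilities and $K\ge4m-3$, the exact condition is instead $\epsilon/\delta\ge\left(\frac{K+m-2}{m-1}\right)^{m-1}-1$. We give a polynomial-time algorithm that comes within an additive $1$ of this second threshold.

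## 1 Introduction

When one decision must serve several groups, we would like to explain to each group why it did not receive more. The *leximax* objective (also called leximin) supplies an explanation. It maximizes the smallest group utility, then the second smallest, and so on. Any improvement at one rank must therefore be paid for at a lower rank.

The explanation is convincing only if the payment is noticeable. A group may reasonably object to giving up half of its utility to prevent a loss that is too small to measure. This paper asks how large a payment can be guaranteed. Section 1.1 describes the answer for arbitrary solution sets, and Section 1.2 describes the answer and the algorithms for cohort selection.

### 1.1 Significant Approximations of Leximax Solutions

Henzinger, Peale, Reingold and Shen [8] call a solution *$(\epsilon,\delta)$-significant tradeoff leximax* if every alternative that gains more than $\epsilon$ at some rank loses more than $\delta$ at a lower rank. We call $\delta$ the *margin*. Their main theorem [8, Theorem 10] treats margin zero. It identifies these solutions with the outputs of a recursive procedure with slack, and in particular they always exist.

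They also show that a positive margin protects against noise [8, Lemma 15]. They set this stronger notion aside because an instance may have no such solution [8, Example 7].

We extend their equivalence to every margin (Theorem 3). We then find exactly the triples $(m,\epsilon,\delta)$ for which every instance with $m$ groups and utilities in $[0,1]$ has such a solution (Theorem 5). When $\epsilon+\delta=1/K$ for an integer $K$, the condition is
$$\frac{\epsilon}{\delta}\ \ge\ \binom{K+m-2}{m-1}.$$
This also gives the exact amount of noise under which the original guarantee of [8] can still be certified (Corollary 7).

### 1.2 Algorithms for Robust Cohort Selection

In the cohort model of [8], a solution is a vector of selection probabilities and utilities are linear. Convexity changes the threshold. For real $K=1/(\epsilon+\delta)\ge4m-3$, existence is guaranteed exactly when
$$\frac{\epsilon}{\delta}\ \ge\ \Big(\frac{K+m-2}{m-1}\Big)^{m-1}-1$$
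(Theorem 8). For fixed $m$ and large $K$, the best margin is thus asymptotic to $(m-1)!\,K^{-m}$ in general and to $(m-1)^{m-1}K^{-m}$ for distributions over cohorts.

Our solutions maximize a weighted sum of the sorted utilities. Fixed geometric weights give a margin of about $K^{-m}$. To reach the threshold, we let the weights depend on the gaps between utilities in the solution itself. This creates a fixed-point problem. We show that it is strongly monotone in the weights, which lets us solve it in polynomial time.

### 1.3 Our Contributions

1. We characterize significant tradeoff solutions recursively and in terms of noise, for every margin.
2. We determine exactly when they are guaranteed to exist, for all $m$, $\epsilon$ and $\delta$.
3. We determine the exact threshold for randomized cohort selection when $K\ge4m-3$, and come within an additive $1$ of it in polynomial time.
4. We obtain a fully polynomial approximation scheme for deterministic tradeoff leximax cohorts when the number of groups is fixed.

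### 1.4 Related Work

The closest work is [8], from which we take the definitions and the cohort model. It builds on Diana et al. [4], whose notion tolerates noise but is weaker because its slack may depend on the solution. Hartman et al. [6] add multiplicative error to the margin-zero notion and compute it from approximate solvers. In [7], a different leximin approximation is reduced to utilitarian optimization.

Abernethy, Schapire and Syed [1, Lemma 1] show, in effect, that near-minimizers of an exponential loss are tradeoff leximax. A positive margin of size $m^{-O(K)}$ can be extracted from their lemma, although they do not state one. To our knowledge, neither threshold above was known.

Cycles in lexicographic comparisons with thresholds go back to Tversky [13]; see also [10]. Several of our tools are classical. Yager [14] represents leximin by ordered weighted averages, and linear programs for sums of smallest utilities appear in [12]. Searching for a fixed point in welfare weights is an idea of Negishi [11]. Lüthi [9] applies the ellipsoid method to strongly monotone variational inequalities. As in [2], our algorithm either accepts a query point or cuts it off.

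## 2 The Leximax Objective and Its Relaxations

An *instance* consists of a nonempty solution set $\mathcal S$, a set $\mathcal G$ of $m\ge2$ groups, and utilities $u:\mathcal S\times\mathcal G\to[0,1]$. We assume that the set of utility vectors is compact, so all maxima below exist. The *profile* $x_1(S)\le\dots\le x_m(S)$ lists the utilities of $S$ in sorted order. A leximax solution has the lexicographically largest profile.

**Definition 1** ([8]). Let $\epsilon,\delta\ge0$. A solution $S'$ *blocks* $S$ *at rank $i$* if
$$x_i(S')>x_i(S)+\epsilon\qquad\text{and}\qquad x_j(S')\ge x_j(S)-\delta\ \text{ for all }j<i.$$
An unblocked solution is *$(\epsilon,\delta)$-significant tradeoff leximax*, or *$(\epsilon,\delta)$-significant* for short. For $\delta=0$ it is called *$\epsilon$-tradeoff leximax*.

Throughout, we write
$$d=m-1,\qquad E=\epsilon+\delta,$$
and, when $E>0$, also $K=1/E$ and $\theta=\delta/E$.

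**Definition 2.** For a slack vector $\alpha\in[0,E]^m$, let $\mathcal S_0^\alpha=\mathcal S$ and
$$\mu_i^\alpha=\max_{S'\in\mathcal S_{i-1}^\alpha}x_i(S'),\qquad \mathcal S_i^\alpha=\{S'\in\mathcal S_{i-1}^\alpha: x_i(S')\ge\mu_i^\alpha-\alpha_i\}.$$
A solution $S$ is *$E$-recursive leximax with margin $\delta$* if, for some such $\alpha$, we have $x_i(S)\ge\mu_i^\alpha-\alpha_i+\delta$ for all $i$.

Margin zero gives the recursive notion of [8].

## 3 Significant Tradeoff Solutions

### 3.1 Equivalent Descriptions

At $\delta=0$, the equivalence of (a) and (b) below is [8, Theorem 10], whose choice of slack we adapt. The implication from (a) to (c) is [8, Lemma 15].

**Theorem 3.** *For all $\epsilon,\delta\ge0$, the following are equivalent.*

*(a) $S$ is $(\epsilon,\delta)$-significant.*

*(b) $S$ is $E$-recursive leximax with margin $\delta$.*

*(c) $S$ is $E$-tradeoff leximax under every real-valued $u'$ with $\|u'-u\|_\infty\le\delta/2$.*

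*Proof.* Assume (a), and let $T_i=\{S':x_j(S')\ge x_j(S)-\delta\text{ for all }j\le i\}$. The maximum $\mu_i$ of $x_i$ over $T_{i-1}$ lies in $[x_i(S),x_i(S)+\epsilon]$. Set $\alpha_i=\mu_i-x_i(S)+\delta\in[0,E]$. By induction $\mathcal S_i^\alpha=T_i$, and (b) holds with equality.

Assume (b). If $x_j(S')\ge x_j(S)-\delta$ for all $j<i$, then $S'\in\mathcal S_{i-1}^\alpha$. Hence $x_i(S')\le\mu_i^\alpha\le x_i(S)+\epsilon$, which proves (a).

Sorting does not increase $\ell_\infty$ distance. Passing between $u$ and $u'$ therefore changes each $x_j(S')-x_j(S)$ by at most $\delta$, so (a) implies (c). Conversely, suppose that $S'$ blocks $S$. Raising all utilities of $S'$ by $\delta/2$ and lowering those of $S$ by $\delta/2$ violates (c). ∎

### 3.2 When Significant Solutions Exist

The following example shows how existence can fail.

**Example 4.** Let $\delta=0.05$ and $\epsilon<0.2$, and take the profiles
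$$(0.2,0.2),\quad(0.15,0.4),\quad(0.1,0.6),\quad(0.05,0.8),\quad(0,1).$$
Each of the first four is blocked by the next at rank 2. The small losses add up, so the last is blocked by the first at rank 1. By the next theorem, no two-group instance fails in this way once $\epsilon$ reaches $0.2$.

For $0<\epsilon<1$ and $\delta>0$, define
$$N=\Big\lfloor\frac\epsilon\delta\Big\rfloor+1,\qquad c_t=\Big\lceil\frac{1-\epsilon+t\delta}{E}\Big\rceil-1\quad(t=0,1,\dots),$$
$$\tau=\min\{t:c_t>c_0\},\qquad M=\binom{c_0+d}{d}.$$
Every nonnegative integer has a unique *Macaulay representation* $\sum_{r=1}^d\binom{a_r}{r}$ with integers $a_d>\dots>a_1\ge0$ [3, Section 4.2].

**Theorem 5** (Exact existence threshold). *Let $0<\epsilon<1$ and $\delta>0$. Some instance with $m$ groups has no $(\epsilon,\delta)$-significant solution if and only if*
$$\tau\le M\qquad\text{and}\qquad\tau+\sum_{r=1}^d\binom{a_r+1}{r}>N,\tag{1}$$
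*where $\sum_r\binom{a_r}{r}$ is the Macaulay representation of $M-\tau$. In that case, $N+1$ solutions suffice for such an instance.*

*In particular, if $K$ is an integer, then every instance has an $(\epsilon,\delta)$-significant solution if and only if $\epsilon/\delta\ge\binom{K+m-2}{m-1}$.*

We first reduce the question to one about integer vectors. Let $Z_c$ be the set of integer vectors with $0=z_1\le z_2\le\dots\le z_m\le c$, so that $|Z_c|=\binom{c+d}{d}$. A *staircase* is a strictly lexicographically increasing sequence $z^0,\dots,z^N$ with $z^t\in Z_{c_t}$ for each $t$.

**Lemma 6.** *If some instance has no $(\epsilon,\delta)$-significant solution, then a staircase exists. Conversely, a staircase yields such an instance with $N+1$ solutions.*

*Proof.* Suppose that every solution is blocked. A solution that blocks at rank $i$ has $x_i>\epsilon$. So there is a least rank $p$ with $\max_S x_p(S)>\epsilon$, and no blocking occurs below rank $p$. Let $S^0$ attain this maximum. For $0\le t<N$, let $S^{t+1}$ block $S^t$ at rank $i_t$.

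We claim that every $i_t$ exceeds $p$. If this holds for the steps before $t$, then
$$x_p(S^t)\ge x_p(S^0)-t\delta\ge x_p(S^0)-\epsilon .$$
By the choice of $S^0$, nothing blocks $S^t$ at rank $p$. The claim follows by induction.

Put $z^0=0$. Define $z_j^{t+1}=z_j^t$ for $j<i_t$, and $z_j^{t+1}=z_{i_t}^t+1$ for $j\ge i_t$. These vectors are sorted, have first entry zero, and increase lexicographically. Moreover,
$$x_j(S^t)>\epsilon+Ez_j^t-t\delta\qquad\text{for all }j\ge p .$$
This is true for $t=0$. It is preserved for $j<i_t$ because those ranks lose at most $\delta$. It is preserved for $j\ge i_t$ because $x_j(S^{t+1})>x_{i_t}(S^t)+E-\delta$. Taking $j=m$ and using $x_m\le1$ gives $z_m^t\le c_t$. So we have a staircase.

Conversely, given a staircase and a small $\nu>0$, define profiles $y^0,\dots,y^N$ by
$$y_j^t=\max\{0,\ \epsilon+\nu+(E+\nu)z_j^t-t\delta\}.$$
Since $\epsilon+Ez_m^t-t\delta<1$, they lie in $[0,1]^m$ for small $\nu$.

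For $t<N$ we have $t\delta\le\epsilon$, so no entry of $y^t$ is truncated at zero. Let $i$ be the first index where $z^t$ and $z^{t+1}$ differ. Then $y_j^{t+1}\ge y_j^t-\delta$ for $j<i$, and $y_i^{t+1}\ge y_i^t+\epsilon+\nu$. Thus $y^{t+1}$ blocks $y^t$.

Finally, $N\delta>\epsilon$ gives $y_1^N=0$ for small $\nu$, while $y_1^0=\epsilon+\nu$. Thus $y^0$ blocks $y^N$. ∎

*Proof of Theorem 5.* Since $N\delta\le E<(N+1)\delta$, we have $c_N\le c_0+1$ and $1\le\tau\le N+1$. A staircase therefore consists of $\tau$ elements of $Z_{c_0}$, followed by $N+1-\tau$ elements of $Z_{c_0+1}$.

This requires $\tau\le M$. We may always replace the first part by the $\tau$ smallest elements of $Z_{c_0}$. Let $z$ be the last of these. A staircase then exists exactly when at least $N+1-\tau$ elements of $Z_{c_0+1}$ exceed $z$.

For $c\ge z_m$, count the elements of $Z_c$ that exceed $z$ by the first index $m+1-r$ at which they differ from $z$. Their last $r$ entries form an arbitrary sorted sequence in $\{z_{m+1-r}+1,\dots,c\}$. The count is thus
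$$\sum_{r=1}^d\binom{c-z_{m+1-r}+r-1}{r}.$$
For $c=c_0$ this equals $M-\tau$. The upper indices are nonnegative and strictly increasing in $r$, so they are the $a_r$. For $c=c_0+1$ the count is therefore $\sum_r\binom{a_r+1}{r}$. Together with Lemma 6, this proves (1).

If $K$ is an integer, then $(1-\epsilon+t\delta)/E=K-1+(t+1)\theta$. Hence $c_0=K-1$ and $\tau=N$. The second condition in (1) then holds automatically. The first says $N\le\binom{K+m-2}{m-1}$, which is equivalent to $\epsilon/\delta<\binom{K+m-2}{m-1}$. ∎

### 3.3 Tradeoff Guarantees in the Presence of Noise

Suppose that we see reported utilities in $[0,1]$, and know only that the true utilities are real numbers within $\eta$ of them.

**Corollary 7.** *Let $K$ be a positive integer. Every reported instance with $m$ groups has a solution that is certain to be $(1/K)$-tradeoff leximax for the true utilities if and only if*
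$$\eta\le\frac{1}{2K\left(\binom{K+m-2}{m-1}+1\right)}.$$

*Proof.* For $0<2\eta<1/K$, apply Theorems 3 and 5 with $\delta=2\eta$ and $\epsilon=1/K-2\eta$. The remaining values follow because the requirement only becomes stronger as $\eta$ grows. ∎

## 4 Solutions via Linear Programming

### 4.1 Problem Setting

We select $k$ of $n$ candidates, and group $G$ has value $v_{aG}\in[0,1]$ for candidate $a$. A *cohort instance* has
$$\mathcal S=\Big\{p\in[0,1]^n:\sum_ap_a=k\Big\},\qquad u(p,G)=\frac1k\sum_ap_av_{aG}.$$
This is the randomized model of [8], divided by $k$ so that utilities lie in $[0,1]$. More generally, an instance is *concave* if $\mathcal S\subset\mathbb R^n$ is compact and convex and each $u(\cdot,G)$ is continuous and concave.

**Theorem 8** (Exact threshold for cohort distributions). *Let $\epsilon,\delta>0$, and suppose that the real number $K$ is at least $4m-3$. Put $\rho=\frac{K+m-2}{m-1}$ and $B=\rho^{m-1}$.*

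*(i) If $\epsilon/\delta\ge B-1$, every concave instance has an $(\epsilon,\delta)$-significant solution.*

*(ii) If $\epsilon/\delta<B-1$, then for every $k$ some cohort instance has none.*

*(iii) If $\epsilon/\delta\ge B$, an $(\epsilon,\delta)$-significant solution of a cohort instance can be found in time polynomial in $n$, $m$ and the binary lengths of the rational inputs $v,\epsilon,\delta$.*

Throughout the proof, $\rho\ge5$, $E\le1/5$ and $d(\rho-1)=K-1$.

### 4.2 Weights That Respond to the Solution

Fix a cap $h\in[1-\epsilon,1]$ and write $\bar x_j(S)=\min\{x_j(S),h\}$. The *gaps* of $S$ are $g_1=\bar x_1$ and $g_j=\bar x_j-\bar x_{j-1}$ for $j\ge2$. With $\omega=(\epsilon/3)^d$, our weights range over the polytope
$$\Omega=\{W\in\mathbb R^m:\ W_1=1,\ \ W_j\le W_{j-1}/2\ \ (j\ge2),\ \ W_m\ge\omega\}.$$
In the coordinates $W_2,\dots,W_m$, it contains the box $\prod_{j\ge2}[4^{1-j}/2,\,4^{1-j}]$. Its $d$-dimensional volume is therefore at least $\omega^d$.

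Set $w_j=W_j-W_{j+1}$, where $W_{m+1}=0$. Then $\sum_jw_j=1$, $w_1\ge1/2$, and $w_j\ge W_{j+1}\ge w_{j+1}>0$ for $j<m$. Define
$$f_W^i(S)=\sum_{j\le i}W_jg_j(S)=\sum_{j<i}w_j\bar x_j(S)+W_i\bar x_i(S),$$
and let $f_W=f_W^m$ and $H(W)=\max_Sf_W(S)$.

Write $y_{(j)}$ for the $j$th smallest entry of a vector $y$. If $\beta_1\ge\dots\ge\beta_m\ge0$, then $\sum_j\beta_jy_{(j)}$ is the minimum of $\sum_j\beta_jy_{\pi(j)}$ over permutations $\pi$. It is thus concave and nondecreasing in $y$. In particular, every $f_W^i$ is concave in $S$.

We also need bounds $\ell_j$ on what a blocking solution can lose at a lower rank $j$. Set $\ell_j=\delta$ for $j\ge2$. For $\ell_1$ we use either $\delta$ or the sharper value $\min\{\delta,x_1(S)\}$. The next two lemmas hold for both choices.

**Lemma 9.** *Let $W\in\Omega$ and $\zeta\ge0$, and suppose that $S$ satisfies*
$$f_W(S)-f_W^i(S)\le\sum_{j=i}^{m-1}(\epsilon+\ell_j)w_j+\zeta\qquad(1\le i\le m).\tag{2}$$
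*Put $\Gamma=\epsilon w_m-\sum_{j<m}\ell_jw_j-\zeta$. If $S$ is blocked, then $H(W)-f_W(S)>\lambda\Gamma$ for some $\lambda>h-(1-\epsilon)$.*

*Proof.* Let $S'$ block $S$ at rank $i$, and write $x=x(S)$. Then $x_i<1-\epsilon$. Take $\lambda=h-x_i$, so that $h-(1-\epsilon)<\lambda\le1$.

Let $I$ be a set of $i$ worst-off groups under $S$. Set $y_G=u(S',G)$ for $G\in I$, and $y_G=\min\{u(S',G),h\}$ otherwise. The mixture $S''=(1-\lambda)S+\lambda S'$ satisfies
$$\min\{u(S'',G),h\}\ge(1-\lambda)\min\{u(S,G),h\}+\lambda y_G .$$
For $G\notin I$ this is concavity. For $G\in I$, the right side is at most $u(S'',G)$ by concavity, and it is also at most $x_i+\lambda=h$. Consequently,
$$H(W)-f_W(S)\ge f_W(S'')-f_W(S)\ge\lambda\sum_jw_j(y_{(j)}-\bar x_j).$$

It remains to show that the last sum exceeds $\Gamma$. Let $b=\min\{x_i+\epsilon,h\}$. Since $y_{(j)}\ge\bar x_j(S')$, we have $y_{(j)}\ge\bar x_j-\ell_j$ for $j<i$, and $y_{(j)}\ge b$ for $j\ge i$. At most $i-1$ groups have $u(S',G)\le x_i+\epsilon$. Some member of $I$ is not among them, so $y_{(m)}>x_i+\epsilon$. The sum is therefore strictly greater than $T-\sum_{j<i}\ell_jw_j$, where
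$$T=\sum_{j\ge i}w_j(b-\bar x_j)+w_m(x_i+\epsilon-b).$$
If $b=x_i+\epsilon$, then (2) gives
$$T=\epsilon W_i-\big(f_W(S)-f_W^i(S)\big)\ge\epsilon w_m-\sum_{j=i}^{m-1}\ell_jw_j-\zeta .$$
If $b=h$, all terms of $T$ are nonnegative, and $T\ge w_i(h-x_i)+w_m(x_i+\epsilon-h)\ge\epsilon w_m$. In both cases the sum exceeds $\Gamma$. ∎

We thus want a maximizer of $f_W$ that satisfies (2), with $w_m$ as large as possible. The fixed weights $W_j=(K+1)^{1-j}$ satisfy (2) for every $S$ when $\ell_1=\delta$, but they allow for a gap of size one at every rank. The actual gaps sum to at most one. To use this, define
$$F_j(S,W)=g_j(S)-(\epsilon+\ell_{j-1})\Big(\frac{W_{j-1}}{W_j}-1\Big)\qquad(2\le j\le m).$$
Inner products below run over these coordinates.

**Lemma 10.** *There is a pair $(S,W)\in\mathcal S\times\Omega$ such that $f_W(S)=H(W)$ and $\langle F(S,W),V-W\rangle\ge0$ for all $V\in\Omega$. Every such pair satisfies (2) with $\zeta=0$, and*
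$$\frac1{W_m}\le\frac{E}{\epsilon+\ell_1}\cdot B\exp\Big(\frac{K(h-\bar x_1(S))-(K-1)}{\rho}\Big).\tag{3}$$

*Proof.* Consider the correspondence
$$(S,W)\mapsto\arg\max_{S'\in\mathcal S}f_W(S')\ \times\ \arg\min_{V\in\Omega}\langle F(S,W),V\rangle$$
on the compact convex set $\mathcal S\times\Omega$. It has nonempty convex values and, by continuity, a closed graph. Kakutani's theorem gives a fixed point, which is the required pair.

If $W_{j-1}/W_j>2$, then slightly increasing $W_j$ keeps us in $\Omega$, so $F_j\ge0$. Hence for every $j\ge2$,
$$\frac{W_{j-1}}{W_j}\le\max\Big\{2,\ 1+\frac{g_j}{\epsilon+\ell_{j-1}}\Big\}.\tag{4}$$
Each ratio is at most $2/\epsilon$, so $W_m>\omega$. We may therefore scale $W_{i+1},\dots,W_m$ down by a common factor close to one and stay in $\Omega$. This gives $\sum_{j>i}W_jF_j\le0$, which is (2) with $\zeta=0$.

For every $\gamma\ge0$,
$$\max\{2,1+\gamma\}\le\rho\exp\Big(\frac{1+\gamma}{\rho}-1\Big).$$
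For the term $1+\gamma$, this is the inequality $t\le e^{t-1}$. For the term $2$, it follows from $\rho e^{1/\rho-1}\ge5e^{-4/5}>2$.

Now multiply (4) over $j$. Replacing $\epsilon+\ell_1$ by $E$ in the factor $j=2$ costs a factor of at most $E/(\epsilon+\ell_1)$. Applying the last display with $\gamma=Kg_j$, and using $\sum_{j\ge2}g_j\le h-\bar x_1$, gives (3). ∎

*Proof of Theorem 8(i).* The hypothesis says $\theta\le1/B$, so $\theta\le1/5$. Apply Lemma 10 with $h=1-\epsilon$ and $\ell_1=\min\{\delta,x_1(S)\}$. Write $\ell_1=(1-s)\delta$ with $s\in[0,1]$. Then $\epsilon+\ell_1=(1-s\theta)E$, and $\bar x_1\ge\ell_1$ gives $K(h-\bar x_1)\le K-1+s\theta$. By (3),
$$W_m\ge\theta(1-s\theta)e^{-s\theta/5}\ge\theta(1-2s\theta)\ge\theta(1-s/2).$$
Since $w_1\ge1/2$, we get $\Gamma=EW_m-\delta+s\delta w_1\ge0$. If $S$ were blocked, Lemma 9 would give $H(W)>f_W(S)$, a contradiction. ∎

### 4.3 A Matching Cohort Instance

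*Proof of Theorem 8(ii).* Here $E/\delta<\rho^d$. Choose $\sigma\in(1,\rho)$ with $\delta\sigma^d>E$, and put $W_j=\sigma^{1-j}$. With $x_0=0$, let
$$P=\Big\{x:\ 0\le x_1\le\dots\le x_m\le1,\ \ \sum_jW_j(x_j-x_{j-1})\le E\Big\}.$$
For each vertex of $P$, create $k$ candidates with that value vector. The utility vectors of this cohort instance form exactly $P$.

Suppose that $x\in P$ is unblocked. Since $(E,\dots,E)\in P$, we have $x_1\ge\delta$. Let $R_i=E-\sum_{j\le i}W_j(x_j-x_{j-1})$, which is nonnegative. We prove by induction on $i$ that
$$R_i\le EW_i-\delta.\tag{5}$$

Summation by parts, together with (5) for smaller indices, gives
$$x_i=E+(\sigma-1)\sum_{j=1}^{i-1}\frac{R_j}{W_j}-\frac{R_i}{W_i}\le E+(i-1)(\sigma-1)E-\delta(\sigma^{i-1}-1).$$
For $i<m$, this is at most $E+(d-1)(\rho-1)E=1-(\rho-1)E<1-\epsilon$. For $i=m$, it is less than $d(\rho-1)E+\delta=1-\epsilon$, because $\delta\sigma^d>E$.

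Thus, for small $\nu>0$, the vector
$$y=(x_1-\delta,\dots,x_{i-1}-\delta,\ x_i+\epsilon+\nu,\dots,x_i+\epsilon+\nu)$$
is sorted and lies in $[0,1]^m$. It would block $x$, so it is not in $P$. Its weighted sum of gaps is $E-R_i-\delta+(E+\nu)W_i$, and this must exceed $E$. Letting $\nu\to0$ proves (5).

At $i=m$ we obtain $0\le R_m\le E\sigma^{-d}-\delta<0$, a contradiction. ∎

### 4.4 Computing a Significant Distribution over Candidates

*Proof of Theorem 8(iii).* Take $h=1-\epsilon+\delta$, $\ell_1=\delta$ and $\zeta=\delta^3/2$. Say that $W\in\Omega$ *certifies* $S$ if
$$EW_m-\delta\ge\delta^2\qquad\text{and}\qquad f_W^i(S)\ge H(W)-E(W_i-W_m)-\zeta\quad(1\le i\le m).\tag{6}$$
The algorithm runs the ellipsoid method on $(W_2,\dots,W_m)\in[0,1]^d$, and treats each query $W$ as follows.

1. If $W\notin\Omega$, return a violated constraint of $\Omega$.
2. Compute $H(W)$ and a maximizer $S_W$ of $f_W$.
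3. If $W$ certifies some $S$, output $S$ and stop.
4. Otherwise, return the cut $\{V:\langle F(S_W,W),V-W\rangle\le0\}$.

*Cost of a query.* Each $f_W^i$ is a nonnegative combination of the sums
$$\sum_{j\le l}\bar x_j(S)=\max\Big\{lt-\sum_Gs_G:\ s_G\ge0,\ \ s_G\ge t-h,\ \ s_G\ge t-u(S,G)\Big\}.$$
Steps 2 and 3 are therefore linear programs of polynomial size.

*Correctness of the output.* Condition (6) implies (2), with $\Gamma=EW_m-\delta-\zeta\ge\delta^2/2$. If $S$ were blocked, Lemma 9 would apply with $\lambda>\delta$ and give $H(W)-f_W(S)>\zeta$. This contradicts (6) at $i=m$.

*Queries near the fixed point succeed.* Let $(S^*,W^*)$ be given by Lemma 10. We have $Kh=K-1+2\theta$ and $1/B\ge\theta/(1-\theta)$. So (3) gives
$$W_m^*\ge\frac{\theta e^{-2\theta/5}}{1-\theta}\ge\theta\,\frac{1-\theta/2}{1-\theta}\ge\theta\Big(1+\frac\theta2\Big).$$
Hence $EW_m^*-\delta\ge K\delta^2/2\ge2\delta^2$. By Lemma 10, the pair satisfies the remaining inequalities in (6) even without the term $\zeta$.

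As functions of $W$, each of $f_W^i(S^*)$, $H(W)$, $E(W_i-W_m)$ and $EW_m$ is $1$-Lipschitz in $\ell_\infty$. This holds because the gaps sum to at most one and $E\le1/5$. Therefore every $W\in\Omega$ with $\|W-W^*\|_\infty\le\zeta/3$ certifies $S^*$.

*Strong monotonicity.* For $W\in\Omega$ and $D=W-W^*$, we claim that
$$\langle F(S_W,W),D\rangle\ge E\|D\|_2^2.\tag{7}$$
Adding the optimality inequalities for $S_W$ and $S^*$, and using $D_1=0$, gives $\langle g(S_W)-g(S^*),D\rangle\ge0$.

For $t\in[0,1]$, let $V=W^*+tD\in\Omega$ and $\phi(t)=-\sum_{j\ge2}D_jV_{j-1}/V_j$. Put $\xi_j=D_j/V_j$, so that $\xi_1=0$. Then
$$\begin{aligned}\phi'(t)&=\sum_{j\ge2}V_{j-1}(\xi_j^2-\xi_{j-1}\xi_j)\ \ge\ \frac12\sum_{j\ge2}V_{j-1}(\xi_j^2-\xi_{j-1}^2)\\&\ge\frac12\sum_{j\ge2}(V_{j-1}-V_j)\xi_j^2\ \ge\ \frac12\sum_{j\ge2}\frac{D_j^2}{V_j}\ \ge\ \|D\|_2^2 .\end{aligned}$$
The last two steps use $V_{j-1}\ge2V_j$ and $V_j\le1/2$. Now
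$$\langle F(S_W,W),D\rangle=\langle F(S^*,W^*),D\rangle+\langle g(S_W)-g(S^*),D\rangle+E\big(\phi(1)-\phi(0)\big).$$
The first two terms on the right are nonnegative, which proves (7).

*Termination.* Let $\kappa=E\zeta^2\omega/(9d)$ and $Q=W^*+\kappa(\Omega-W^*)$. This is a subset of $\Omega$ with volume at least $(\kappa\omega)^d$.

If Step 4 is reached, then $\|W-W^*\|_\infty>\zeta/3$. By (7), the vector $F=F(S_W,W)$ satisfies $\langle F,W-W^*\rangle>E\zeta^2/9$. Since $\|F\|_\infty\le1/\omega$, every $V\in Q$ satisfies $\langle F,V-W^*\rangle\le d\kappa/\omega=E\zeta^2/9$. So $F\ne0$, and the cut retains $Q$. Cuts from Step 1 also retain $Q$.

We use the following guarantee for the central-cut ellipsoid method [5, Theorem 3.2.1], or for bisection when $d=1$. If every query is answered by a rational cut retaining a closed convex set $Q\subseteq[0,1]^d$, the method encloses $Q$ in an ellipsoid of volume at most $2^{-L}$ in oracle time polynomial in $d$ and $L$. Take the least integer $L$ with $2^{-L}<(\kappa\omega)^d$, which is polynomial in the input length. No such ellipsoid exists, so the algorithm must stop in Step 3 within this time. ∎

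When $K<4m-3$, we do not know the exact threshold for cohort instances. A single linear program still comes within a factor $(K+m-1)/K$ of the general threshold in Theorem 5.

**Proposition 11.** *Let $\epsilon,\delta>0$, with $K$ an integer and $\epsilon/\delta\ge\binom{K+m-1}{m-1}$. An $(\epsilon,\delta)$-significant solution of a cohort instance can be found by one linear program of size polynomial in $K$ and the input length.*

*Proof.* Let $P_r$ linearly interpolate the values $P_r(q)=\binom{q+r-1}{r}$ at integers $q\ge0$. Its slope on $[q,q+1]$ is $\binom{q+r-1}{r-1}$. The identity
$$P_r(a)=1+\sum_{s=1}^rP_s(a-1)\qquad(a\ge1)\tag{8}$$
holds at integers, and hence between them. We minimize
$$\Psi(a)=\sum_jP_{m+1-j}(a_j),\qquad\text{where }a_j=K(1-x_j(S)).$$

On $[0,K]$ we have $P_r(a)=a+\sum_{q=1}^{K-1}\binom{q+r-2}{q}(a-q)_+$. The coefficients are nonnegative and nondecreasing in $r$. So $\Psi$ is a nonnegative combination of sums of the $l$ largest values of $(K-Ku(S,G)-q)_+$, for $1\le l\le m$ and $0\le q<K$. As above, minimizing it is a linear program.

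Suppose that $S'$ blocks $S$ at rank $i$. Put $b_j=K(1-x_j(S'))$ and $b_j'=(b_j-\theta)_+$. Then $b_j'\le a_j$ for $j<i$, and $b_j'\le(a_i-1)_+$ for $j\ge i$. Also $a_i>1-\theta$.

If $a_i\ge1$, then (8) gives $\Psi(b')\le\Psi(a)-1$. Otherwise $\Psi(b')\le\Psi(a)-a_i$. In both cases $\Psi(b')<\Psi(a)-(1-\theta)$. The slopes give
$$\Psi(b)-\Psi(b')\le\theta\sum_{r=1}^m\binom{K+r-2}{r-1}=\theta\binom{K+m-1}{m-1}\le1-\theta .$$
Thus $\Psi(b)<\Psi(a)$, so a minimizer is unblocked. ∎

### 4.5 Integer Solutions

Exact deterministic leximax cohort selection is NP-hard [8]. A margin lets us round the input without losing the tradeoff guarantee.

**Corollary 12.** *Fix $m$. Given a positive integer $K$, one can find a cohort of exactly $k$ candidates that is $(1/K)$-tradeoff leximax among all such cohorts, in time polynomial in $K$ and the input length.*

*Proof.* Let $M=\binom{K+m-2}{m-1}$, $\delta=1/(K(M+1))$ and $\epsilon=M\delta$. Round every value to the nearest multiple of $\delta$. This changes each cohort utility by at most $\delta/2$.

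The total values of a set of at most $k$ candidates now lie in a grid with $(k/\delta+1)^m$ points, which is polynomial for fixed $m$. Dynamic programming over the candidates, recording the set size and the totals, lists one cohort for each attainable utility vector. By Theorem 5, one of these cohorts is $(\epsilon,\delta)$-significant for the rounded values, and pairwise comparison finds it. By Theorem 3, it is $(1/K)$-tradeoff leximax for the original values. ∎

## 5 Discussion and Future Work

A tradeoff guarantee can always be given a positive margin, and Theorem 5 says exactly how large that margin can be. Randomizing over cohorts permits a larger margin, almost all of which is attainable in polynomial time in the range of Theorem 8.

Two gaps remain for cohort instances. We have not determined their exact threshold for $K<4m-3$, and Theorem 8(iii) does not cover the interval $B-1\le\epsilon/\delta<B$. It would also be useful to find the corresponding thresholds for the multiplicative notion of [6].

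## References

1. J. Abernethy, R. E. Schapire and U. Syed. Lexicographic optimization: Algorithms and stability. arXiv:2405.01387, 2024.
2. I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.
3. W. Bruns and J. Herzog. *Cohen–Macaulay Rings*. Cambridge University Press, 1993.
4. E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth and S. Sharifi-Malvajerdi. Lexicographically fair learning: Algorithms and generalization. arXiv:2102.08454, 2021.
5. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
6. E. Hartman, A. Hassidim, Y. Aumann and E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. arXiv:2303.12506, 2023.
7. E. Hartman, Y. Aumann, A. Hassidim and E. Segal-Halevi. Reducing leximin fairness to utilitarian optimization. arXiv:2409.10395, 2024.
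8. M. Henzinger, C. Peale, O. Reingold and J. H. Shen. Leximax approximations and representative cohort selection. arXiv:2205.01157, 2022.
9. H.-J. Lüthi. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research* 10, 1985.
10. P. Manzini and M. Mariotti. Choice by lexicographic semiorders. *Theoretical Economics* 7, 2012.
11. T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. *Metroeconomica* 12, 1960.
12. W. Ogryczak and T. Śliwiński. On direct methods for lexicographic min-max optimization. *ICCSA*, 2006.
13. A. Tversky. Intransitivity of preferences. *Psychological Review* 76, 1969.
14. R. R. Yager. On the analytic representation of the leximin ordering and its application to flexible constraint propagation. *European Journal of Operational Research* 102, 1997.
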